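\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,enumitem}
\usepackage[square]{natbib}
\usepackage[colorlinks]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\weakstar}{\stackrel{*}{\rightharpoonup}}
\newcommand{\KL}{P\L K}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sign}{sign}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

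\begin{document}
\title[A trapezoidal rule for bang-bang controls]
{Regularity of bang-bang controls via a trapezoidal rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wachsmuth and Walter showed that four properties of a regular bang-bang
control of a semilinear elliptic equation are equivalent at a strict local
minimizer: quadratic growth, the Polyak--\L ojasiewicz--Kurdyka inequality,
strong metric subregularity, and a second-order condition involving the weak*
second subderivative. We give a short, self-contained proof of their theorem
under the same hypotheses. The second subderivative is never computed.
Instead, dominated convergence shows that the indicator function of the
control constraints obeys the trapezoidal rule up to a higher-order error,
and this turns quadratic growth directly into subregularity. A short proof of
the resulting linear convergence of the proximal gradient method is included.

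\medskip\noindent
Keywords: bang-bang control, Polyak--\L ojasiewicz--Kurdyka property,
quadratic growth, strong metric subregularity, second subderivatives.

\smallskip\noindent
2020 Mathematics Subject Classification: 49K30, 49K20, 49J52, 49J53.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
This paper is concerned with the control problem
\begin{equation}\label{eq:P}
  \min_{u}\; J(u)\coloneqq f(u)+g(u),\qquad
  f(u)=\tfrac12\norm{y_u-y_d}_{L^2(\Omega)}^2,\qquad g=\delta_{\Uad},
  \tag{$\mathcal P$}
\end{equation}
where $\delta_{\Uad}$ is the indicator function of
$\Uad=\{u\in L^2(\Omega)\mid u_a\le u\le u_b\}$ and the state $y_u$ solves
\begin{equation}\label{eq:state}
  -\Delta y+a(y)=u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega .
\end{equation}
\citet{WW25} study the proximal gradient method for \eqref{eq:P} in the space
of measures. It converges linearly under a Polyak--\L ojasiewicz--Kurdyka
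(\KL) inequality, and their analysis culminates in a characterization of this
inequality, \citep[Theorem~7.2]{WW25}. That theorem links it to quadratic
growth (QG), strong metric subregularity (SMS) and a sufficient second-order
condition (SSC). Our aim is a simpler proof of this theorem.

The difficulty is to get from growth of $J$ at $\bar u$ to a lower bound for
the residuals $\nabla f(u)+\xi$ with $\xi\in\partial g(u)$. For general convex
$g$ this is impossible even on $\R$, see \citep[Example~6.4]{WW25}. It becomes
immediate if $J$ obeys the trapezoidal rule
\begin{equation}\label{eq:idea}
  J(u)-J(\bar u)=\tfrac12\dual{\nabla f(u)+\xi}{u-\bar u}+o(\norm{u-\bar u}^2).
\end{equation}
For the smooth part $f$, such a rule is Taylor's formula. For
$g=\delta_{\Uad}$ and $\bar\xi=-\nabla f(\bar u)$, it says that
$\dual{\xi+\bar\xi}{u-\bar u}$ is negligible. The reason is visible in one
dimension. If $\bar\xi(x)=x$ is replaced by $\xi(x)=x+c$, the control changes
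by a constant between $-c$ and $0$, and
\begin{equation}\label{eq:odd}
  \int_{-c}^0(2x+c)\d x=0 .
\end{equation}
The proof built on this observation differs from the original in three ways.
\begin{enumerate}
\item The original proof of SMS imports from \citep{WW22} a formula for the
  second subderivative of $g$ as a surface integral, an expansion of integrals
  over moving level sets, and the integrability of $1/\abs{\nabla\bar\xi}$ on
  the switching surface. It then estimates the measure of perturbed level sets
  and identifies a weak* limit, see \citep[7.10--7.14]{WW25}. All of this is
  replaced by Lemma~\ref{lem:trapezoid}, which reduces to \eqref{eq:odd} by
  dominated convergence.
\item The $L^1$-distance to a bang-bang control is affine on $\Uad$. Hence QG
  follows from \KL\ by one minimization over a weakly compact set, without
  Ekeland's principle or a subdifferential sum rule.
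\item The minimal residual is the same for subgradients in $C_0(\Omega)$ and
  in $\MM(\Omega)^*$. The theorem, stated in \citep{WW25} for the first space,
  therefore holds for both.
\end{enumerate}
Apart from textbook analysis, we use only the classical elliptic results
stated in Section~\ref{sec:notation}. No result of \citep{WW25} or of the
literature on second-order conditions is assumed.

\subsection{Related work}
Several short steps below are known, and we reprove them for completeness.
The equivalence of QG and SSC is the argument of \citet{CW18} and
\citet{WW22}. These papers also localize at the switching surface, in order to
compute the curvature of $\Uad$. The first-order growth in \ref{G1} is due to
\citet[Proposition~2.7]{CWW17}. From \citep{WW25} we take the normalization of
a sequence violating SMS (Theorem~6.11 there), the passage from SMS to \KL\
(Lemma~6.9), and the truncation that produces a continuous subgradient
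(Lemma~7.6). Perturbing $\sqrt{J-J(\bar u)}$ to obtain growth is an idea found
in \citep{NT09}, \citep{DL24} and \citep[Lemmas~6.7 and~6.8]{WW25}.

In finite dimensions, QG and SMS are linked through twice
epi-differentiability, see \citep{MS20,CTT21}. In that theory,
\eqref{eq:idea} corresponds to Euler's identity for the $2$-homogeneous second
subderivative. What we add is the direct verification of \eqref{eq:idea} for
bang-bang controls and its use in place of the second-order calculus for $g$.

\subsection{Outline}
Section~\ref{sec:notation} fixes the setting. The theorem and its complete
proof occupy Section~\ref{sec:main}. Section~\ref{sec:prox}, which is not
needed for that proof, treats the linear convergence theorem and the abstract
subregularity criterion of \citep{WW25}.

\section{Notation \& standing assumptions}\label{sec:notation}
Let $\Omega\subset\R^d$, $d\le3$, be a bounded open set with Lipschitz
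boundary, let $y_d\in L^2(\Omega)$, let $a\in C^2(\R)$ be nondecreasing, and
let $u_a<u_b$ be constants. Put $D\coloneqq u_b-u_a$. We write
$\norm{\cdot}_p$ for the norm of $L^p(\Omega)$ and $\norm{\cdot}$ for that of
$\MM(\Omega)=C_0(\Omega)^*$. Integrable functions are regarded as measures, so
$\norm{u}=\norm{u}_1$ for them, and $J=+\infty$ on
$\MM(\Omega)\setminus\Uad$. Duality pairings are denoted by
$\dual\cdot\cdot$, the Lebesgue measure by $\lambda^d$, and generic constants
by $C$.

The following facts are classical, see \citep{St65},
\citep[Chapter~8]{GT01} and \citep{Ca12}.
\begin{itemize}
\item For $u\in\Uad$, equation \eqref{eq:state} has a unique weak solution
  $y_u\in H_0^1(\Omega)\cap C_0(\Omega)$, and
  $\sup_{u\in\Uad}\norm{y_u}_\infty<\infty$.
\item For $0\le c\in L^\infty(\Omega)$, the Dirichlet solution operator
  $G_c=(-\Delta+c)^{-1}$ is compact from $L^2(\Omega)$ to $C_0(\Omega)$, with
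  norm bounded independently of $c$.
\end{itemize}
Since $G_c$ is symmetric, its adjoint extends it to an operator
$G_c\colon\MM(\Omega)\to L^2(\Omega)$ of the same norm. By compactness, this
extension maps weak* convergent sequences to norm convergent ones.

For $u\in\Uad$, $h\in\MM(\Omega)$ and $G=G_{a'(y_u)}$, define the elements
\begin{equation}\label{eq:derivatives}
  \nabla f(u)\coloneqq p_u\coloneqq G(y_u-y_d),\qquad
  f''(u)h\coloneqq G\bigl[(1-a''(y_u)p_u)\,Gh\bigr]
\end{equation}
of $C_0(\Omega)$, and let $f''(u)h^2\coloneqq\dual{f''(u)h}{h}$. These are the
derivatives used in \citep{WW25}. The notation is justified in
Lemma~\ref{lem:f}.

For $u\in\Uad$, the set $\partial g(u)$ consists of all $\xi\in\MM(\Omega)^*$
with $\dual{\xi}{v-u}\le0$ for all $v\in\Uad$. Let $\beta(r)=u_b$ for $r>0$
and $\beta(r)=u_a$ for $r<0$. For $\xi\in C_0(\Omega)$, pointwise maximization
gives
\begin{equation}\label{eq:sign}
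  \xi\in\partial g(u)\iff u=\beta(\xi)\ \text{ a.e.\ on }\{\xi\ne0\}.
\end{equation}
For $X\in\{C_0(\Omega),\MM(\Omega)^*\}$, the minimal residual is
\[
  s_X(u)\coloneqq
  \inf\{\norm{\nabla f(u)+\xi}_X\mid\xi\in\partial g(u)\cap X\}.
\]
Our hypothesis on the reference control is \citep[Assumption~7.1]{WW25}.

\begin{assumption}\label{ass}
We have $\bar u\in\Uad$ and
$\bar\xi\coloneqq-\nabla f(\bar u)\in\partial g(\bar u)$. Moreover:
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} There is $K>0$ with
  $\lambda^d(\{\abs{\bar\xi}\le\varepsilon\})\le K\varepsilon$ for all
  $\varepsilon>0$.
\item\label{A2} $\bar\xi\in C^1(\Omega)$, and $\nabla\bar\xi$ does not vanish
  on $\{x\in\Omega\mid\bar\xi(x)=0\}$.
\end{enumerate}
\end{assumption}

The weak* second subderivative of $g$ at $\bar u$ for $\bar\xi$ is given by
\begin{align*}
  Q_t(h)&\coloneqq\frac{g(\bar u+th)-g(\bar u)-t\dual{\bar\xi}{h}}{t^2/2},\\
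  g''(\bar u,\bar\xi;h)&\coloneqq
  \inf\Bigl\{\liminf_{n\to\infty}Q_{t_n}(h_n)\Bigm|
  t_n\searrow0,\ h_n\weakstar h\Bigr\}.
\end{align*}
Each of the next three properties requires that, for some positive constants,
the inequality holds for all $u$ with $\norm{u-\bar u}\le R$ and
$J(u)\le J(\bar u)+\eta$:
\begin{align}
  \tfrac\theta2\norm{u-\bar u}^2&\le J(u)-J(\bar u),\tag{QG}\label{QG}\\
  J(u)-J(\bar u)&\le\tfrac\lambda2\,s_X(u)^2,\tag{\KL}\label{KL}\\
  \nu\norm{u-\bar u}&\le s_X(u).\tag{SMS}\label{SMS}
\end{align}
As $f$ is continuous on $\Uad$ by Lemma~\ref{lem:f}, it is equivalent to
require the inequality for all $u\in\Uad$ near $\bar u$.

\section{Equivalence of the regularity properties}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let $X=C_0(\Omega)$ or
$X=\MM(\Omega)^*$. Then each of the following statements implies the others.
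\begin{enumerate}
\item\label{i} \eqref{QG} holds.
\item\label{ii} \eqref{KL} holds and $\bar u$ is a strict local minimizer.
\item\label{iii} \eqref{SMS} holds and $\bar u$ is a local minimizer.
\item\label{iv} We have
  \begin{equation}\label{SSC}
    f''(\bar u)h^2+g''(\bar u,\bar\xi;h)>0
    \qquad\forall h\in\MM(\Omega)\setminus\{0\}.\tag{SSC}
  \end{equation}
\end{enumerate}
\end{theorem}

The case $X=C_0(\Omega)$ is \citep[Theorem~7.2]{WW25}, where $h\ne0$ is
understood in \eqref{SSC}. The proof uses six properties, which are verified
in Sections~\ref{sec:f} and~\ref{sec:g}. In them, $u$ and $v$ range over
$\Uad$. The first three express the smoothness of $f$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} There is $L\ge0$ with
  $\norm{\nabla f(v)-\nabla f(u)}_\infty\le L\norm{v-u}$, and
  \[
    f(v)-f(u)=\int_0^1\dual{\nabla f(u+\tau(v-u))}{v-u}\d\tau .
  \]
\item\label{F2} In $C_0(\Omega)$, we have
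  $\nabla f(u)=\nabla f(\bar u)+f''(\bar u)(u-\bar u)+o(\norm{u-\bar u})$, and
  $f''(\bar u)h_n\to f''(\bar u)h$ whenever $h_n\weakstar h$.
\item\label{F3} $f$ is weakly sequentially continuous on
  $\Uad\subset L^2(\Omega)$.
\end{enumerate}
The other three concern the constraints. The last one is the trapezoidal rule.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} $u\mapsto\norm{u-\bar u}$ is weakly continuous on
  $\Uad\subset L^2(\Omega)$, and there is $\kappa>0$ with
  $\dual{\bar\xi}{\bar u-u}\ge\kappa\norm{u-\bar u}^2$.
\item\label{G2} For $\alpha\ge0$ and either choice of $X$, we have
  $s_X(u)\le\alpha$ if and only if
  \begin{equation}\label{eq:slope}
    \dual{\nabla f(u)}{v-u}\ge-\alpha\norm{v-u}\qquad\forall v\in\Uad .
  \end{equation}
  In particular, $s\coloneqq s_X$ does not depend on $X$.
\item\label{G3} If $t_n\searrow0$, $z_n\to z$ in $C_0(\Omega)$, $u_n\in\Uad$
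  and $\xi_n\coloneqq\bar\xi+t_nz_n\in\partial g(u_n)$, then
  \[
    \dual{\xi_n+\bar\xi}{u_n-\bar u}=o(t_n^2).
  \]
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \ref{F1} and \ref{F2}, as $u\to\bar u$ in $\Uad$,
\begin{subequations}
\begin{align}
  f(u)-f(\bar u)
  &=-\dual{\bar\xi}{u-\bar u}+\tfrac12f''(\bar u)(u-\bar u)^2
    +o(\norm{u-\bar u}^2)\label{eq:taylor}\\
  &=\tfrac12\dual{\nabla f(u)-\bar\xi}{u-\bar u}
    +o(\norm{u-\bar u}^2).\label{eq:trapf}
\end{align}
\end{subequations}
To \emph{normalize} a sequence $u_n\to\bar u$ in $\Uad\setminus\{\bar u\}$
means to write $u_n=\bar u+t_nh_n$ with $t_n=\norm{u_n-\bar u}$ and to pass to
a subsequence with $t_n\searrow0$ and $h_n\weakstar h$.

\smallskip
``\ref{i}$\Rightarrow$\ref{iii}'':
Local minimality is clear. If \eqref{SMS} fails, there are a normalized
sequence $(u_n)$ and $\xi_n\in\partial g(u_n)\cap C_0(\Omega)$ with
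$\norm{\nabla f(u_n)+\xi_n}_\infty=o(t_n)$. By \ref{F2},
$(\xi_n-\bar\xi)/t_n\to-f''(\bar u)h$ in $C_0(\Omega)$. Thus \ref{G3} applies,
and \eqref{eq:trapf} gives
\[
  f(u_n)-f(\bar u)
  =\tfrac12\dual{\nabla f(u_n)+\xi_n}{u_n-\bar u}
   -\tfrac12\dual{\xi_n+\bar\xi}{u_n-\bar u}+o(t_n^2)
  =o(t_n^2).
\]
This contradicts \eqref{QG}.

\smallskip
``\ref{iii}$\Rightarrow$\ref{ii}'':
For $u\in\Uad$ near $\bar u$, properties \ref{F1}, \ref{G2} and \eqref{SMS}
yield
\[
  f(u)-f(\bar u)
  \le\dual{\nabla f(u)}{u-\bar u}+\frac L2\norm{u-\bar u}^2
  \le\Bigl(\frac1\nu+\frac{L}{2\nu^2}\Bigr)s(u)^2 .
\]
If $f(u)=f(\bar u)$ for such a $u$, then $u$ is itself a local minimizer. Hence
\eqref{eq:slope} holds with $\alpha=0$, so $s(u)=0$, and $u=\bar u$ by
\eqref{SMS}.

\smallskip
``\ref{ii}$\Rightarrow$\ref{i}'':
Put $e\coloneqq f-f(\bar u)$ and
$B\coloneqq\{u\in\Uad\mid\norm{u-\bar u}\le R\}$, with $R$ so small that
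$0<e\le\frac\lambda2s^2$ on $B\setminus\{\bar u\}$. By \ref{G1}, both $B$ and
the (possibly empty) sphere $\{u\in\Uad\mid\norm{u-\bar u}=R\}$ are weakly
sequentially compact in $L^2(\Omega)$. By \ref{F3}, we can therefore choose
$\gamma>0$ with $2\lambda\gamma^2<1$ and $\sqrt e\ge\gamma R$ on the sphere.
For the same reasons, $\sqrt{e}-\gamma\norm{\cdot-\bar u}$ attains its minimum
over $B$ at some $u$.

Suppose that this minimum is negative. Then $0<\norm{u-\bar u}<R$. For
$v\in\Uad$ and small $\tau>0$, minimality and the triangle inequality give
\[
  \sqrt{e(u+\tau(v-u))}-\sqrt{e(u)}\ge-\gamma\tau\norm{v-u}.
\]
Dividing by $\tau$ and letting $\tau\searrow0$, we obtain \eqref{eq:slope}
with $\alpha=2\gamma\sqrt{e(u)}$. Therefore
$e(u)\le\frac\lambda2s(u)^2\le2\lambda\gamma^2e(u)<e(u)$, which is absurd.
So the minimum is nonnegative, and \eqref{QG} holds with $\theta=2\gamma^2$.

\smallskip
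``\ref{i}$\Leftrightarrow$\ref{iv}'':
For $t_n\searrow0$ and $h_n\weakstar h$, \eqref{eq:taylor} and \ref{F2} show
\begin{equation}\label{eq:quot}
  \frac{J(\bar u+t_nh_n)-J(\bar u)}{t_n^2/2}
  =Q_{t_n}(h_n)+f''(\bar u)h^2+o(1),
\end{equation}
where both sides are $+\infty$ if $\bar u+t_nh_n\notin\Uad$. Under \eqref{QG},
the lower limit of the left-hand side is at least
$\theta\liminf_n\norm{h_n}^2\ge\theta\norm h^2$, and \eqref{SSC} follows.

If \eqref{QG} fails, the upper limit in \eqref{eq:quot} is nonpositive along
some normalized sequence. Then $f''(\bar u)h^2+g''(\bar u,\bar\xi;h)\le0$.
Moreover, $Q_{t_n}(h_n)\ge2\kappa$ by \ref{G1}, so $f''(\bar u)h^2\le-2\kappa$
and $h\ne0$. Thus \eqref{SSC} fails.
\end{proof}

\subsection{Verification of the properties of \texorpdfstring{$f$}{f}}
\label{sec:f}

\begin{lemma}\label{lem:f}
Properties \ref{F1}--\ref{F3} hold.
\end{lemma}
\begin{proof}
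Let $h=v-u$, $w=y_v-y_u$, $G=G_{a'(y_u)}$, and
\[
  c=\int_0^1a'(y_u+\tau w)\d\tau\ge0,\qquad b=\int_0^1a''(y_u+\tau w)\d\tau .
\]
Subtracting the equations for the two states, and those for $p_v$ and $p_u$,
we find
\begin{equation}\label{eq:diff}
  w=G_ch=Gh-G\bigl[(c-a'(y_u))w\bigr],\qquad
  p_v-p_u=G\bigl[(1-bp_v)w\bigr].
\end{equation}
Testing $-\Delta w+cw=h$ with $w$ gives
$\norm w_2\le C\norm h_{H^{-1}(\Omega)}$. This proves \ref{F3}, since
$L^2(\Omega)$ embeds compactly into $H^{-1}(\Omega)$.

The bounds on $G_c$ give $\norm w_2\le C\norm h$ and
$\norm w_\infty\le C\norm h_2\le C(D\norm h)^{1/2}$. As $1-bp_v$ is bounded
uniformly in $u$ and $v$, we obtain $\norm{p_v-p_u}_\infty\le L\norm h$.

Now fix $u$ and let $\norm h\to0$. Then $c\to a'(y_u)$ and
$bp_v\to a''(y_u)p_u$ uniformly. Hence \eqref{eq:diff} yields first
$w=Gh+o(\norm h)$ in $L^2(\Omega)$, and then $p_v-p_u=f''(u)h+o(\norm h)$ in
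$C_0(\Omega)$. This is the expansion in \ref{F2}. The continuity assertion in
\ref{F2} is inherited from the inner $G$ in \eqref{eq:derivatives}. Finally,
\[
  f(v)-f(u)=\int_\Omega(y_u-y_d)w\d x+\tfrac12\norm w_2^2
  =\dual{p_u}{h}+o(\norm h).
\]
So $f$ is continuously differentiable along segments in $\Uad$, and
integration completes the proof of \ref{F1}.
\end{proof}

\subsection{Verification of the properties of
\texorpdfstring{$g=\delta_{\Uad}$}{g}}\label{sec:g}

\begin{lemma}\label{lem:g}
Under Assumption~\ref{ass}, properties \ref{G1} and \ref{G2} hold.
\end{lemma}
\begin{proof}
By \ref{A1} and \eqref{eq:sign}, $\bar u=\beta(\bar\xi)$ a.e. Hence
$\norm{u-\bar u}=\int_\Omega\sign(\bar\xi)(\bar u-u)\d x$ on $\Uad$, which is
weakly continuous. For $\varepsilon>0$, discarding the set
$\{\abs{\bar\xi}\le\varepsilon\}$ gives
\[
  \dual{\bar\xi}{\bar u-u}=\int_\Omega\abs{\bar\xi}\,\abs{u-\bar u}\d x
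  \ge\varepsilon\bigl(\norm{u-\bar u}-DK\varepsilon\bigr).
\]
With $\varepsilon=\norm{u-\bar u}/(2DK)$ we obtain \ref{G1} for
$\kappa=1/(4DK)$.

For \ref{G2}, let $p=\nabla f(u)$. Every $\xi\in\partial g(u)\cap X$ satisfies
\[
  \dual{p}{v-u}\ge\dual{p+\xi}{v-u}\ge-\norm{p+\xi}_X\norm{v-u},
\]
so $s_X(u)\le\alpha$ implies \eqref{eq:slope}. Conversely, test
\eqref{eq:slope} with $v=\beta(-p)$ on $\{\abs p>\alpha\}$ and $v=u$
elsewhere. This gives $\int_{\{\abs p>\alpha\}}(\abs p-\alpha)\abs{v-u}\d x\le0$,
so $u=\beta(-p)$ a.e.\ on $\{\abs p>\alpha\}$. By \eqref{eq:sign}, the
function $\xi=\operatorname{proj}_{[-\alpha,\alpha]}(p)-p\in C_0(\Omega)$
belongs to $\partial g(u)$, and $\norm{p+\xi}_\infty\le\alpha$.
\end{proof}

It remains to prove the trapezoidal rule. This is the only place where
\ref{A2} is used.

\begin{lemma}\label{lem:trapezoid}
Under Assumption~\ref{ass}, property \ref{G3} holds.
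\end{lemma}
\begin{proof}
Choose Borel representatives of $u_n$ and $\bar u$ with values in $[u_a,u_b]$
such that $u_n=\beta(\xi_n)$ everywhere on $\{\xi_n\ne0\}$ and
$\bar u=\beta(\bar\xi)$ everywhere on $\{\bar\xi\ne0\}$. We must show that
$\int_\Omega w_n\d x\to0$ for
\[
  w_n\coloneqq t_n^{-2}(2\bar\xi+t_nz_n)(u_n-\bar u).
\]
Fix $M>\sup_n\norm{z_n}_\infty$. Where $\abs{\bar\xi}>t_n\abs{z_n}$, the
functions $\xi_n$ and $\bar\xi$ have the same nonzero sign, so $w_n=0$. It
follows that
\begin{equation}\label{eq:layer}
  \abs{w_n}\le3D\,t_n^{-1}\abs{z_n}\,\chi_{\{\abs{\bar\xi}\le Mt_n\}} .
\end{equation}

\emph{Localization.}
For $\psi\in C_c(\Omega)$, \eqref{eq:layer} and \ref{A1} give
\[
  \limsup_{n\to\infty}\int_\Omega\abs{(1-\psi)w_n}\d x
  \le3DKM\norm{(1-\psi)z}_\infty .
\]
Since $z\in C_0(\Omega)$, a suitable $\psi$ makes the right-hand side
arbitrarily small. It thus suffices to prove $\int_\Omega\psi w_n\d x\to0$ for
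every $\psi\in C_c(\Omega)$.

By \ref{A2} and the inverse function theorem, each point of $\Omega$ has an
open neighborhood $O\subset\Omega$ of one of two kinds. Either
$\inf_O\abs{\bar\xi}>0$, or there is a $C^1$-diffeomorphism
\[
  \Phi\colon(-\rho,\rho)\times V\to O
  \qquad\text{with}\qquad\bar\xi(\Phi(r,x'))=r,
\]
where $V\subset\R^{d-1}$ is an open ball (for $d=1$, omit $V$ and $x'$).
Using a finite partition of unity, we may assume that $\psi\in C_c(O)$. In the
first case, $\psi w_n=0$ for large $n$ by \eqref{eq:layer}.

\emph{Rescaling.}
In the second case, $m\coloneqq(\psi\circ\Phi)\abs{\det\Phi'}$ is continuous
and bounded. Once $Mt_n<\rho$, the substitution $x_n=\Phi(t_n\tau,x')$ gives
\[
  \int_\Omega\psi w_n\d x
  =\int_V\int_{-M}^M m(t_n\tau,x')\,\bigl(2\tau+z_n(x_n)\bigr)
    \bigl(u_n(x_n)-\bar u(x_n)\bigr)\d\tau\d x' .
\]
The integrands are uniformly bounded. Fix $(\tau,x')$ and put
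$c\coloneqq z(\Phi(0,x'))\in(-M,M)$. Then $z_n(x_n)\to c$, and
\[
  \bar\xi(x_n)=t_n\tau,\qquad\xi_n(x_n)=t_n\bigl(\tau+z_n(x_n)\bigr).
\]
If $\tau\notin\{0,-c\}$, we therefore have
$u_n(x_n)-\bar u(x_n)=\beta(\tau+c)-\beta(\tau)$ for large $n$. This
difference equals $D\sign(c)$ for $\tau$ between $-c$ and $0$, and vanishes
otherwise. By dominated convergence and \eqref{eq:odd},
\[
  \int_\Omega\psi w_n\d x\to
  D\int_V m(0,x')\int_{-c}^0(2\tau+c)\d\tau\d x'=0 .\qedhere
\]
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{An application to the proximal gradient method}\label{sec:prox}
We now pass to the general setting of \citep{WW25}. Let $\U=Y^*$ for a
separable Banach space $Y$, and let $g\colon\U\to(-\infty,\infty]$ be proper,
convex and sequentially weak* lower semicontinuous. Let $f$ and
$\nabla f\colon\dom g\to Y$ satisfy \ref{F1} on $\dom g$, with the norms of
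$Y$ and $\U$. These conditions follow from the standing assumptions of that
paper. The quantities $s_X$, $Q_t$, $g''$ and the regularity properties are
defined as before, with $X\in\{Y,\U^*\}$.

Starting from $u_0\in\dom g$, the method selects a minimizer $u_{k+1}$ of
\[
  J_k(v)\coloneqq
  f(u_k)+\dual{\nabla f(u_k)}{v-u_k}+g(v)+\frac{L_k}2\norm{v-u_k}^2,
\]
where $0<L_a\le L_k\le L_b$ and $J(u_{k+1})\le J_k(u_{k+1})$. Put
$d_k\coloneqq\norm{u_{k+1}-u_k}$. The convex sum rule provides
$\xi_k\in\partial g(u_{k+1})$ such that $-\nabla f(u_k)-\xi_k$ is a
subgradient of the quadratic term at $u_{k+1}$, that is,
\begin{equation}\label{eq:xik}
  \norm{\nabla f(u_k)+\xi_k}_{\U^*}=L_kd_k,\qquad
  \dual{\nabla f(u_k)+\xi_k}{u_k-u_{k+1}}=L_kd_k^2 .
\end{equation}
The next result is \citep[Theorem~5.5]{WW25}. The original proof first shows,
by a separate telescoping argument, that the whole sequence converges. A
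single induction in the style of \citet{Po63} gives convergence and rate
together.

\begin{theorem}\label{thm:linear}
Let a subsequence of $(u_k)$ converge in norm to a point $\bar u\in\dom g$ at
which \eqref{KL} holds. If $X=Y$, assume also that $\xi_k\in Y$ for all $k$.
Put $\sigma=L_a/(\lambda(L+L_b)^2)$ and $\mu=(1+\sigma)^{-1/2}$. Then, for all
large $k$,
\[
  J(u_{k+1})-J(\bar u)\le\mu^2\bigl(J(u_k)-J(\bar u)\bigr),\qquad
  \norm{u_k-\bar u}\le C\mu^k .
\]
\end{theorem}
\begin{proof}
Let $e_k=J(u_k)-J(\bar u)$. From $J(u_{k+1})\le J_k(u_{k+1})$, the subgradient
inequality for $\xi_k$, \eqref{eq:xik} and \ref{F1}, we get
\begin{equation}\label{eq:descent}
  \frac{L_a}2d_k^2\le e_k-e_{k+1},\qquad
  \norm{\nabla f(u_{k+1})+\xi_k}_X\le(L+L_b)d_k .
\end{equation}
Thus $e_k$ is nonincreasing, $e_k\ge0$ by lower semicontinuity, and
$d_k\to0$. Convexity of $g$ and \ref{F1} give
\[
  e_{k+1}\le(L+L_b)d_k\norm{u_{k+1}-\bar u}+\tfrac L2\norm{u_{k+1}-\bar u}^2 .
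\]
The right-hand side tends to zero along the subsequence, so $e_k\to0$. Choose
$N$ with $e_N\le\eta$ and $\norm{u_N-\bar u}+\sqrt{2e_N/L_a}/(1-\mu)\le R$.

Suppose that $e_\ell\le\mu^{2(\ell-N)}e_N$ for $N\le\ell\le k$. Then
$d_\ell\le\sqrt{2e_N/L_a}\,\mu^{\ell-N}$ for these $\ell$, and so
$\norm{u_{k+1}-\bar u}\le R$. Now \eqref{KL} and \eqref{eq:descent} yield
$\sigma e_{k+1}\le e_k-e_{k+1}$, that is, $e_{k+1}\le\mu^2e_k$. By induction,
these estimates hold for all $k\ge N$. Finally,
$\norm{u_k-\bar u}\le\sum_{\ell\ge k}d_\ell\le C\mu^k$.
\end{proof}

For the control problem we recover \citep[Theorem~7.3]{WW25}.

\begin{corollary}
Apply the method to \eqref{eq:P} with $\U=\MM(\Omega)$. If a weak*
accumulation point $\bar u$ of the iterates satisfies Assumption~\ref{ass} and
one of the conditions of Theorem~\ref{thm:main}, then the conclusions of
Theorem~\ref{thm:linear} hold.
\end{corollary}
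\begin{proof}
Since $\Uad$ is bounded in $L^2(\Omega)$, a subsequence converging weak* to
$\bar u$ converges weakly in $L^2(\Omega)$, and hence in $\MM(\Omega)$ by
\ref{G1}. Theorem~\ref{thm:main} gives \eqref{KL} with $X=\MM(\Omega)^*$, so
Theorem~\ref{thm:linear} applies with no condition on $\xi_k$.
\end{proof}

\begin{remark}
The route to \eqref{SMS} in \citep{WW25} goes through the following abstract
criterion, Theorem~6.11 there. Let
$\bar\xi=-\nabla f(\bar u)\in\partial g(\bar u)$. Call $(h,z)\in\U\times Y$ a
\emph{limit pair} if $\bar\xi+t_nz_n\in\partial g(\bar u+t_nh_n)$ for some
$t_n\searrow0$, $z_n\to z$ in $X$, and $h_n\weakstar h$ with $\norm{h_n}=1$.
Then \eqref{SSC} implies \eqref{SMS}, with $\eta=\infty$, provided that
\begin{enumerate}[label=(\alph*)]
\item $(\nabla f(\bar u+t_nh_n)-\nabla f(\bar u))/t_n\to f''(\bar u)h$ in $Y$
  whenever $t_n\searrow0$, $h_n\weakstar h$ and $\bar u+t_nh_n\in\dom g$,
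\item $(0,0)$ is not a limit pair,
\item $g''(\bar u,\bar\xi;h)\le\dual zh$ for every limit pair.
\end{enumerate}
Indeed, normalizing a sequence that violates \eqref{SMS} produces, by (a), the
limit pair $(h,-f''(\bar u)h)$. Then (c) and \eqref{SSC} force $h=0$, contrary
to (b). This is the argument of \citep{WW25}, and we do not claim to simplify
it. The work lies in checking (c), which Section~\ref{sec:main} avoids.

For other functions $g$, it may be useful that (c) is automatic under twice
weak* epi-differentiability, in analogy with \citep[Theorem~13.40]{RW98}.
Write $q=g''(\bar u,\bar\xi;\cdot)\ge0$, and suppose that for all $v\in\U$ and
$t_n\searrow0$ there are $v_n\weakstar v$ with $Q_{t_n}(v_n)\to q(v)$. For a
limit pair, the subgradient inequality reads
\[
  Q_{t_n}(h_n)\le Q_{t_n}(v_n)+2\dual{z_n}{h_n-v_n}.
\]
The choice $v_n=0$ shows $q(h)<\infty$. The choice $v=\tau h$ with $0<\tau<1$
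gives $q(h)\le\tau^2q(h)+2(1-\tau)\dual zh$. Thus
$(1+\tau)q(h)\le2\dual zh$, and (c) follows as $\tau\nearrow1$.
\end{remark}

\end{document}
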